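# Accelerated splitting methods for systems of three-operator monotone inclusions with sectorial operators

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone inclusion; Splitting method; Sectorial operator; Cyclic monotonicity; Acceleration; Oracle complexity

**Abstract.** With $N$ evaluations, the residual of a monotone equation can be reduced like $1/N^2$ if the operator is a Lipschitz gradient, but only like $1/N$ if it is merely cocoercive. In this article, we determine the optimal rates for a family of classes in between. We consider solvable systems of three-operator monotone inclusions in real Hilbert spaces whose single-valued operators are everywhere defined and sectorial. This means that their Jacobians have symmetric parts between $0$ and $\ell$, and numerical ranges in a sector of half-angle $\theta\in(0,\pi/2)$. Given $\theta$, $\ell$ and the norm of the linear coupling $Q$, a full splitting method reaches in $N$ iterations a primal–dual residual of order
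$$\big(\ell N^{-(2-2\theta/\pi)}+\|Q\|N^{-1}\big)D.$$
Here $D$ is the initial distance to the primal–dual solutions, and the constant depends only on $\theta$. In infinite dimension, no deterministic method that accesses the single-valued operators by evaluations can improve the order of the first term. In particular, the optimal exponent for Lipschitz $p$-cyclically monotone operators, $p\ge3$, is $2-2/p$. The proof replaces the missing objective function by Green's formula on a harmonic surface through the iterates.

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ and $\mathcal G$ be real Hilbert spaces. We are concerned with the system
$$0\in F_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\qquad i=1,\dots,n. \tag{1}$$
Here $F_i:\mathcal H_i\to\mathcal H_i$ is continuous and monotone, $A_i$ and $B$ are maximal monotone, $Q_i:\mathcal H_i\to\mathcal G$ is bounded and linear, and $q\in\mathcal G$. A full splitting method uses only values of $F_i$, resolvents of $A_i$ and $B$, and products with $Q_i$ and $Q_i^*$.

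Dong [11] proposed such methods and studied their weak convergence. Their step lengths are not chosen by Tseng's test [26], which bounds $\|F(x)-F(y)\|$. They come from an inner-product test that goes back to [14,23,24]. This test accepts steps of order $1/\ell$ whenever
$$0\le\langle F(x)-F(y),x-y\rangle\le\ell\|x-y\|^2\qquad\text{for all }x,y. \tag{2}$$
Condition (2) sees only the symmetric part of the Jacobian. This raises the question of how the work needed to solve (1) depends on the skew part, which the test ignores.

Consider first the special case
$$0\in F(x)+A(x). \tag{3}$$
Two extremes are well understood. Suppose that the skew part vanishes and $A=0$. Then $F$ is a gradient, and Nesterov's acceleration [21] leads to a residual of order $\ell D/N^2$; see [18]. If the skew part is arbitrary, then (2) gives no rate, since it holds for every skew-adjoint operator. With an additional Lipschitz or cocoercivity bound, anchored methods achieve the order $1/N$ [10,16,25,28]. This order is optimal even for cocoercive operators [22].

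A classical way to move between the extremes is to compare the skew part with the symmetric part. We require the Jacobians $J$ of $F$ to satisfy
$$0\le\langle Jv,v\rangle\le\ell\|v\|^2,\qquad |\langle Jv,w\rangle-\langle Jw,v\rangle|\le\tan\theta\,\big(\langle Jv,v\rangle+\langle Jw,w\rangle\big) \tag{4}$$
for all $v,w$. Equivalently, the complex numerical range of $J$ lies in the truncated sector $\{|\arg\lambda|\le\theta,\ \operatorname{Re}\lambda\le\ell\}$. Such linear operators are called sectorial [15] or angle-bounded [4]. The angle $\theta=\pi/p$ corresponds to $p$-cyclic monotonicity [2].

For linear equations, Faber polynomials turn information on the numerical range into faster convergence [6,13]. For nonlinear equations, spectral arguments give local acceleration near a solution [3]. Global acceleration is available when the operator is given as a gradient plus a separately accessible monotone term [7]. These arguments do not apply to a nonlinear $F$ satisfying (4), which has no potential and whose Jacobians need not commute. To our knowledge, the best global rate known for this class is the rate $1/N$ for cocoercive operators.

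We show that every angle below $\pi/2$ permits acceleration, and we find the exact exponent,
$$\alpha=2-\frac{2\theta}{\pi}.$$
Suppose that every $F_i$ satisfies (4), in the sense of Definition 2.1, and that (1) is solvable. Our results are as follows.

- A full splitting method reaches a primal–dual residual at most $C(\ell/N^\alpha+\|Q\|/N)D$ in $N$ iterations, where $C$ depends only on $\theta$ (Theorem 4.1). The operators $A_i$ and $B$ are arbitrary maximal monotone operators.
- If $F+A$ in (3) is $\mu$-strongly monotone, then $O(1+(\ell/\mu)^{1/\alpha})$ iterations halve the distance to the solution (Corollary 4.1).
- In infinite dimension, the orders $\ell/N^\alpha$ and $(\ell/\mu)^{1/\alpha}$ are optimal among deterministic methods that access $F$ by evaluations (Theorem 5.1).

The lower bound uses affine operators. Hence, up to a constant depending on $\theta$, nonlinear sectorial inclusions (3) are no harder than linear sectorial equations. The remaining term $\|Q\|/N$ has the order known to be necessary for bilinear saddle problems [28].

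The method is the primal–dual iteration of Condat and Vũ [8,27] with two changes. It evaluates $F$ at a fractional average of the past iterates, and it allows steps much longer than $1/\ell$. The main new tool is Lemma 3.1, an inequality along arbitrary sequences that takes over the role of cyclic monotonicity.

Several ideas in the proof are borrowed. Inequalities of this type are used as multipliers in control theory [29] and in the analysis of gradient methods [19]. Representing a nonlocal form by a harmonic extension goes back to Douglas [12]; see [17] for nonsymmetric linear forms. Repeated regularization is a known way to obtain small residuals [1,18], and the lower bound uses a resisting oracle as in [20].

Section 2 states the methods. Sections 3 and 4 analyze the strongly monotone and the monotone case. Section 5 proves the lower bound. Sections 6 and 7 discuss applications and implementation, and Section 8 concludes. Three auxiliary lemmas are proved in Appendix A.

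Throughout, $0<\theta<\pi/2$ and
$$b=\theta/\pi,\qquad\beta=1-2b,\qquad\alpha=1+\beta .$$
The letters $c,C,C_1,C_2$ denote positive constants that depend only on $\theta$, and $c,C$ may change from line to line. Standard facts on monotone operators can be found in [5].

## 2. Methods

The following definition does not require differentiability.

**Definition 2.1.** An operator $F:\mathcal H\to\mathcal H$ is *$(\theta,\ell)$-sectorial* if the following holds for every finite-dimensional subspace $E$, with orthogonal projection $\Pi_E$. The compression $\Pi_EF|_E$ is a pointwise limit of $C^1$ maps of $E$ whose Jacobians satisfy (4) everywhere.

A $C^1$ operator satisfying (4) is sectorial. By mollification, so is a Lipschitz operator whose compressions satisfy (4) almost everywhere. By Lemma A1, a sectorial operator is $1/L$-cocoercive, and hence $L$-Lipschitz, with
$$L=(1+\tan\theta)^2\ell .$$

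**Assumption 2.1.** (i) Each $F_i$ is $(\theta,\ell)$-sectorial, with $\ell>0$. (ii) Each $A_i$ and $B$ are maximal monotone. (iii) The system (1) has a solution.

Let $\mathcal H=\prod_i\mathcal H_i$, let $F$ and $A$ act blockwise, and put $Qx=\sum_iQ_ix_i$. For $z=(x,u)\in\mathcal Z=\mathcal H\times\mathcal G$, we write $F(z)$ for $(F(x),0)$ and set
$$M(z)=\big(A(x)+Q^*u,\ B^{-1}(u)-Qx+q\big),\qquad T=F+M .$$
The operators $M$ and $T$ are maximal monotone. A point $x$ solves (1) if and only if $0\in T(x,u)$ for some $u$. A vector $v\in T(z)$ is called a *residual* at $z$. Problem (3) is the case $\mathcal G=\{0\}$.

Every finite-dimensional subspace of $\mathcal Z$ lies in a product of finite-dimensional subspaces. Therefore $F$ is $(\theta,\ell)$-sectorial on $\mathcal Z$.

Both methods are built from one step. Given $z=(x,u)$, $y\in\mathcal H$ and $\lambda>0$, compute $z^+=(x^+,u^+)$ by
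$$\begin{aligned}x_i^+&=(I+\lambda A_i)^{-1}\big(x_i-\lambda(F_i(y_i)+Q_i^*u)\big),\qquad i=1,\dots,n,\\ u^+&=(I+\lambda B^{-1})^{-1}\big(u+\lambda(Q(2x^+-x)-q)\big).\end{aligned} \tag{5}$$
Equivalently,
$$0\in P(z^+-z)+\lambda\big(F(y)+M(z^+)\big),\qquad P=\begin{pmatrix}I&-\lambda Q^*\\-\lambda Q&I\end{pmatrix}. \tag{6}$$
We always have $\lambda\|Q\|\le1/2$, so that $\frac12I\preceq P\preceq\frac32I$.

### 2.1. $M$ is strongly monotone

Suppose that all $A_i$ and $B^{-1}$ are $\mu$-strongly monotone, with $\mu>0$. The averaging weights come from the power series
$$h(\zeta)=\frac{\zeta(3-2\zeta)}{(1-\zeta)^{\beta}}=\sum_{j\ge1}h_j\zeta^j .$$

**Algorithm 2.1.** Splitting with fractional averaging

Step 0. Choose $z^0=(x^0,u^0)\in\operatorname{dom}T$. With $C_1$ from Lemma 3.2, set
$$\tau=\min\Big\{\frac12,\ \Big(\frac{\mu}{8C_1\ell}\Big)^{1/\alpha},\ \frac{\mu}{4\|Q\|}\Big\},\qquad r=1-\tau,\qquad\lambda=\frac{2\tau}{\mu}, \tag{7}$$
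where $\mu/0=+\infty$. Set $\bar z^0=z^0$ and $k:=1$.

Step 1. Compute
$$y^k=x^0+\frac1{h(r)}\sum_{j=1}^kh_jr^j\,(x^{k-j}-x^0). \tag{8}$$

Step 2. Obtain $z^k=(x^k,u^k)$ from (5) with $z=z^{k-1}$ and $y=y^k$.

Step 3. Set $\bar z^k=r\bar z^{k-1}+\tau z^k$ and $k:=k+1$. Return to Step 1.

For $\beta=1$, formula (8) would be a geometric average with extrapolation, as in accelerated gradient methods. For $\beta<1$, the weights have an additional power decay.

### 2.2. $M$ is monotone

Put $\eta_j=20\cdot16^{-j}(L+\|Q\|)$. The next procedure is recursive in $j$. It returns a point and a residual of $F+M$ at that point. Adding $\mu(\cdot-z)$ to $M$ preserves its form, since this term can be absorbed into $A$ and $B^{-1}$.

**Algorithm 2.2.** The procedure $\mathcal R_j(M,z)$

Step 0. If $j=0$, compute $z^+$ from (5) with $y=x$ and $\lambda=1/(2L+2\|Q\|)$. Return $z^+$ and
$$v=\lambda^{-1}P(z-z^+)+F(z^+)-F(z).$$
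Otherwise, set $\mu=\eta_j/2$ and $M'=M+\mu(\cdot-z)$.

Step 1. Compute $(z_1,v_1)=\mathcal R_{j-1}(M',z)$.

Step 2. Run Algorithm 2.1 on $F+M'$, with this $\mu$, from $z_1$. Stop at the first $k$ with $C_2r^{k/2}\le2^{-11}$, where $C_2$ is from Theorem 3.1. Set $z_2=\bar z^k$.

Step 3. Compute $(z_3,v_3)=\mathcal R_{j-1}(M',z_2)$. Return $z_3$ and $v=v_3-\mu(z_3-z)$.

We count each use of (5) as one iteration, and a call with $j=0$ as two.

## 3. Linear convergence in the strongly monotone case

For $0<r\le1$, let $\mathcal S_r$ be the Hilbert space of two-sided sequences in $\mathcal Z$ with inner product
$$\langle x,y\rangle_r=\sum_{k\in\mathbb Z}r^{-k}\langle x_k,y_k\rangle .$$
Operators on $\mathcal Z$ act on sequences termwise. Define $(Zx)_k=rx_{k-1}$, so that $(Z^*x)_k=x_{k+1}$.

The Fourier transform $x\mapsto\sum_kr^{-k/2}x_ke^{-i\omega k}$ turns $Z$ into multiplication by $\zeta=\sqrt r\,e^{-i\omega}$. We write $f(Z)$ for the multiplier with symbol $f(\zeta)$. If $f=\sum_{j\ge0}f_j\zeta^j$, then
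$$(f(Z)x)_k=\sum_{j\ge0}f_jr^jx_{k-j},\qquad(f(Z^*)x)_k=\sum_{j\ge0}f_jx_{k+j}. \tag{9}$$
Thus $f(Z)$ uses only the past. The operator $f(Z^*)$ uses only the future, and its formula does not involve $r$.

For $|\nu|\le\pi$, define
$$\chi(t)=|\sin\pi t|^{b-1}|\cos\pi t|^{-b},\qquad\Lambda(\nu)=\int_0^{1/2}\chi(t)e^{i\nu t}\,dt,\qquad\varphi(\nu)=2\arg\Lambda(\nu).$$
Since $\operatorname{Re}\Lambda>0$, the function $\varphi$ is smooth. It is odd, and $0\le\varphi(\nu)\le\nu$ for $\nu\ge0$. Euler's beta integral gives
$$\Lambda(\pi)=\frac1{2\sin(\theta/2)}+\frac{i}{2\cos(\theta/2)},$$
so $\varphi(\pi)=\theta$. On the unit circle, define the continuous function
$$m(e^{-i\omega})=(1-e^{-i\omega})\frac{\Lambda(\omega-\pi)}{\Lambda(\pi-\omega)}=(1-e^{-i\omega})\,e^{-i\varphi(\pi-\omega)},\qquad0\le\omega\le2\pi .$$
It satisfies $m(\bar\zeta)=\overline{m(\zeta)}$.

Cyclic monotonicity of $\Phi$ amounts to $\langle\Phi x,(I-Z)x\rangle_1\ge0$. The next lemma shows that a sectorial operator satisfies the same inequality after a phase correction. At low frequencies, this correction is exactly $\theta$.

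**Lemma 3.1.** *If $\Phi:\mathcal Z\to\mathcal Z$ is $(\theta,\ell)$-sectorial and $\Phi(0)=0$, then*
$$\langle\Phi x,\,m(Z)x\rangle_1\ge0\qquad\text{for all }x\in\mathcal S_1 .$$

**Proof.** *Reduction to periodic sequences.* Consider an $N$-periodic sequence
$$x_k=\hat x_0+\sum_\omega\hat x_\omega e^{i\omega k},$$
where $\omega$ runs over $2\pi j/N$ with $0<j<N$, and $\hat x_{2\pi-\omega}=\overline{\hat x_\omega}$. We shall prove that
$$\sum_{k=0}^{N-1}\langle\Phi(x_k),\tilde x_k\rangle\ge0,\qquad\text{where }\ \tilde x_k=\sum_\omega m(e^{-i\omega})\hat x_\omega e^{i\omega k}. \tag{10}$$
This suffices. For the periodizations of a finitely supported $x$, the sums in (10) are Riemann sums of the Parseval integral for $\langle\Phi x,m(Z)x\rangle_1$. The general case follows by density, because $\Phi$ is Lipschitz.

All $x_k$ and $\tilde x_k$ lie in a finite-dimensional subspace $E$. By Definition 2.1, we may assume that $\Phi$ is a $C^1$ map of $E$ satisfying (4).

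*A harmonic surface through the points $x_k$.* For $\operatorname{Im}s>0$, let
$$R(s)=2e^{i\theta/2}\,(1-e^{2\pi is})^{b-1}(1+e^{2\pi is})^{-b},$$
with principal powers. This function is holomorphic and $1$-periodic. Its boundary values satisfy
$$e^{i\pi t}R(t)=\begin{cases}i\,\chi(t),&0<t<\frac12,\\-ie^{i\theta}\chi(t),&-\frac12<t<0.\end{cases} \tag{11}$$
Let $W$, with values in the complexification of $E$, be a primitive of
$$W'(s)=R(s)\sum_\omega c_\omega e^{i\omega s},\qquad c_\omega=\frac{(1-e^{-i\omega})\,\hat x_\omega}{\sin\theta\;\Lambda(\pi-\omega)} .$$
Only positive frequencies occur in $W'$. Hence $W$ is $N$-periodic, and $W'$ decays exponentially as $\operatorname{Im}s\to\infty$.

For $0\le\varrho\le1$ we have $|1-\varrho e^{i\gamma}|\ge\frac12|1-e^{i\gamma}|$. Thus $|R(t+i\epsilon)|\le2\chi(t)$, and $\chi$ is integrable. As $\epsilon\downarrow0$, the function $W'(\cdot+i\epsilon)$ therefore converges in $L^1(0,N)$. The mean of $W(\cdot+i\epsilon)$ does not depend on $\epsilon$, so $W(\cdot+i\epsilon)$ converges uniformly.

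Set
$$X=\operatorname{Re}W,\qquad Y=\operatorname{Re}(e^{-i\theta}W).$$
For an integer $k$ and $0<|t|<\frac12$, we have $W'(k+t)=e^{i\pi t}R(t)\,G_k(t)$, where
$$G_k(t)=\sum_\omega c_\omega e^{i\omega k}e^{i(\omega-\pi)t}.$$
The vector $G_k(t)$ is real, because $c_{2\pi-\omega}=\overline{c_\omega}$. Hence (11) has two consequences.

- On $[k-\frac12,k]$, the function $Y$ is constant, and the increment of $X$ is $\sin\theta\sum_\omega c_\omega e^{i\omega k}\Lambda(\pi-\omega)=x_k-x_{k-1}$.
- On $[k,k+\frac12]$, the function $X$ is constant, and the increment of $Y$ is $\sin\theta\sum_\omega c_\omega e^{i\omega k}\Lambda(\omega-\pi)=\tilde x_k$.

Choose the constant of integration so that $X(0)=x_0$. Then $X=x_k$ on $[k,k+\frac12]$, and the sum in (10) equals $\int_0^N\langle\Phi(X),dY\rangle$ along the real axis.

*Green's formula.* Denote the derivatives with respect to $\operatorname{Re}s$ and $\operatorname{Im}s$ by the subscripts $1$ and $2$. The Cauchy–Riemann equations give
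$$Y_1=\cos\theta\,X_1-\sin\theta\,X_2,\qquad Y_2=\cos\theta\,X_2+\sin\theta\,X_1 .$$
With $J=\Phi'(X)$, the exterior derivative of $\langle\Phi(X),dY\rangle$ has density
$$\begin{aligned}\langle JX_1,Y_2\rangle-\langle JX_2,Y_1\rangle={}&\sin\theta\,\big(\langle JX_1,X_1\rangle+\langle JX_2,X_2\rangle\big)\\&+\cos\theta\,\big(\langle JX_1,X_2\rangle-\langle JX_2,X_1\rangle\big).\end{aligned}$$
This is nonnegative by (4). Apply Green's formula on $[0,N]\times[\epsilon,1/\epsilon]$ and let $\epsilon\downarrow0$. The vertical sides cancel, the top side tends to zero, and the bottom side tends to the sum in (10). □

We now pass to weighted sequences. It is essential that one filter serves both the sectorial operator and an arbitrary monotone operator. Let $V$ be the power series of Lemma A3. It satisfies
$$c|1-\zeta|^b\le|V(\zeta)|\le C|1-\zeta|^b\qquad(|\zeta|\le1). \tag{12}$$

**Lemma 3.2.** *There is a constant $C_1$ with the following property. Let $0<\tau\le\frac12$, $r=1-\tau$, $z\in\mathcal S_r$ and $w=V(Z)z$. Let $\Phi:\mathcal Z\to\mathcal Z$ satisfy $\Phi(0)=0$.*

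*(a) If $\Phi$ is monotone and Lipschitz, then $\langle V(Z)\Phi z,w\rangle_r\ge0$.*

*(b) If $\Phi$ is $(\theta,\ell)$-sectorial and $y=h(Z)z/h(r)$, then*
$$\langle V(Z)\Phi y,w\rangle_r\ge-C_1\ell\,\tau^\beta\,\|(I-Z)w\|_r^2 .$$

**Proof.** (a) For $0<s<2$, the binomial series writes $(1-\cos\omega)^{s/2}$ as a convex combination of the functions $1-\cos^j\omega$, $j\ge1$. Each $\cos^j\omega$ is a convex combination of cosines of multiples of $\omega$. By Lemma A3(ii), it follows that
$$|V(e^{-i\omega})|^2=\sum_{j\ge1}\gamma_j(1-\cos j\omega)$$
with summable $\gamma_j\ge0$. Hence, for $x\in\mathcal S_1$,
$$\langle\Phi x,V(Z)V(Z^*)x\rangle_1=\frac12\sum_{j\ge1}\gamma_j\sum_k\langle\Phi(x_{k+j})-\Phi(x_k),\,x_{k+j}-x_k\rangle\ge0 .$$
Lemma A2 transfers this inequality to $\mathcal S_r$. Since $Z$ is normal, this proves (a).

(b) Take $\sigma$, $d$ and $V_\pm$ from Lemma A3. For $x\in\mathcal S_1$, Lemmas A3(ii), 3.1 and A1 give
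$$\begin{aligned}\langle\Phi x,V_+(Z)V_-(Z^*)x\rangle_1&=\langle\Phi x,m(Z)x\rangle_1+\sigma\langle(I-Z)\Phi x,(I-Z)x\rangle_1\\&\ge\frac\sigma L\|(I-Z)\Phi x\|_1^2 .\end{aligned}$$
By Lemma A2, the resulting inequality also holds in $\mathcal S_r$. Apply it to $x=y$, put $g=\Phi y$, and multiply by $e^{d\tau}h(r)$. Since $h(r)=(1-\tau)(1+2\tau)\tau^{-\beta}\ge\tau^{-\beta}$, we obtain
$$\big\langle g,\ e^{d\tau}V_+(Z)V_-(Z^*)h(Z)z\big\rangle_r\ge\frac{c}{\ell\tau^\beta}\|(I-Z)g\|_r^2 .$$
On the circle $|\zeta|^2=r$ we have $1-|\zeta|^2=\tau$. By Lemma A3(iii) and Parseval's identity, the left side differs from $\langle V(Z)g,w\rangle_r$ by at most $C\|(I-Z)g\|_r\|(I-Z)w\|_r$. Thus
$$\langle V(Z)g,w\rangle_r\ge\frac{c}{\ell\tau^\beta}\|(I-Z)g\|_r^2-C\|(I-Z)g\|_r\,\|(I-Z)w\|_r .$$
Minimizing the right side over $\|(I-Z)g\|_r$ proves (b). □

**Theorem 3.1.** *Let Assumption 2.1 hold, and let all $A_i$ and $B^{-1}$ be $\mu$-strongly monotone. Let $z^*$ be the zero of $T$. There is a constant $C_2$ such that, for every $v^0\in T(z^0)$, Algorithm 2.1 satisfies*
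$$\|\bar z^N-z^*\|\le C_2\,(1-\tau)^{N/2}\,\frac{\|v^0\|}{\mu},\qquad N\ge0 .$$

**Proof.** Translate the variable and move a constant from $F$ to $M$, so that $z^*=0$, $F(0)=0$ and $0\in M(0)$. Give $y^k$ a dual component by the same formula (8). This does not affect $F(y^k)$.

For $k\ge1$, let $a^k\in M(z^k)$ be the element in (6). For $k\le0$, put $z^k=y^k=z^0$ and $a^k=v^0-F(z^0)$. Then $y=h(Z)z/h(r)$ in the sense of (9), and
$$P(z^k-z^{k-1})+\lambda\big(F(y^k)+a^k\big)=\lambda f^k\qquad(k\in\mathbb Z), \tag{13}$$
where $f^k=v^0$ for $k\le0$ and $f^k=0$ for $k\ge1$.

Fix $N$. Define $w\in\mathcal S_r$ by $w_k=(V(Z)z)_k$ for $k\le N$ and $w_k=0$ for $k>N$. The sequence $z'=V(Z)^{-1}w$ belongs to $\mathcal S_r$. It agrees with $z$ up to time $N$, because both filters use only the past.

Apply $V(Z)$ to (13) and pair with $w$ in $\langle\cdot,\cdot\rangle_r$. Only times $k\le N$ contribute. We estimate the four resulting terms.

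*The term with $P$.* On $|\zeta|^2=r$, we have $\operatorname{Re}(1-\zeta/r)=(|1-\zeta|^2-\tau)/(2r)$. Hence
$$\langle P(I-Z/r)w,w\rangle_r\ge\tfrac14\|(I-Z)w\|_r^2-\tfrac32\tau\|w\|_r^2 .$$

*The term with $F$.* By (7), $\lambda C_1\ell\tau^\beta=2C_1\ell\tau^\alpha/\mu\le\frac14$. Lemma 3.2(b), applied to $z'$, therefore gives
$$\lambda\langle V(Z)Fy,w\rangle_r\ge-\tfrac14\|(I-Z)w\|_r^2 .$$

*The term with $M$.* Put $e=a-\mu z$. Let $\Phi_\epsilon$ be the Yosida approximation of the maximal monotone operator $M-\mu I$. It is monotone and Lipschitz, with $\Phi_\epsilon(0)=0$ and $\Phi_\epsilon(z^k+\epsilon e^k)=e^k$. Continue $z+\epsilon e$ beyond time $N$ so that its image under $V(Z)$ vanishes there, as we did for $z$. Lemma 3.2(a) gives
$$\sum_{k\le N}r^{-k}\big\langle(V(Z)e)_k,\ w_k+\epsilon(V(Z)e)_k\big\rangle\ge0 .$$
Letting $\epsilon\downarrow0$, we get
$$\lambda\langle V(Z)a,w\rangle_r\ge\lambda\mu\|w\|_r^2=2\tau\|w\|_r^2 .$$

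*The right side.* The sequence $(I-Z^*)f$ equals $v^0$ at $k=0$ and vanishes elsewhere. Also $|1-\sqrt re^{-i\omega}|\ge c(\tau+|\omega|)$ for $|\omega|\le\pi$. Since $b<\frac12$, (12) yields
$$\|V(Z)f\|_r^2\le C\|v^0\|^2\int_{-\pi}^{\pi}(\tau+|\omega|)^{2b-2}\,d\omega\le C\tau^{2b-1}\|v^0\|^2 .$$

The first three estimates give $\frac\tau2\|w\|_r^2\le\lambda\|V(Z)f\|_r\|w\|_r$. With the fourth, $\|w\|_r\le C\tau^{b-1/2}\|v^0\|/\mu$. By (12), $\|z'\|_r\le C\tau^{-b}\|w\|_r$, and so
$$\sum_{k\le N}r^{-k}\|z^k\|^2\le\frac{C\|v^0\|^2}{\tau\mu^2}.$$
Finally, $\bar z^N=\sum_{k\le N}\tau r^{N-k}z^k$ is a convex combination. Hence $\|\bar z^N\|^2\le Cr^N\|v^0\|^2/\mu^2$. □

## 4. Complexity in the monotone case

Theorem 3.1 turns a small residual into a small distance. The two recursive calls in Algorithm 2.2 provide the opposite conversion, and no logarithmic factor is lost.

**Theorem 4.1.** *Let Assumption 2.1 hold. Let $z\in\mathcal Z$, $D=\operatorname{dist}(z,T^{-1}(0))$ and $\eta>0$. Let $j\ge0$ be the least integer with $\eta_j\le\eta$. Then $\mathcal R_j(M,z)$ returns a pair $(\hat z,v)$ with*
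$$v\in T(\hat z),\qquad\|v\|\le\eta D,$$
*and the number of iterations is at most*
$$C\Big(1+\Big(\frac\ell\eta\Big)^{1/\alpha}+\frac{\|Q\|}\eta\Big).$$
*Consequently, $N\ge2$ iterations suffice to obtain*
$$\|v\|\le C\Big(\frac{\ell}{N^{2-2\theta/\pi}}+\frac{\|Q\|}{N}\Big)D . \tag{14}$$

**Proof.** The inclusion $v\in T(\hat z)$ follows from (6) and Step 3. We prove $\|v\|\le\eta_jD$ by induction on $j$, for all $M$ and $z$ at once.

Let $j=0$, and let $z^*$ be the zero of $T$ nearest to $z$. By (6) and the monotonicity of $M$,
$$\begin{aligned}\tfrac12\|z^+-z^*\|^2&\le\langle P(z^+-z^*),z^+-z^*\rangle\\&\le\langle P(z-z^*)-\lambda(F(z)-F(z^*)),\,z^+-z^*\rangle\le2D\|z^+-z^*\| .\end{aligned}$$
Thus $\|z^+-z\|\le5D$, and $\|v\|\le2\lambda^{-1}\|z^+-z\|\le\eta_0D$.

Let $j\ge1$, so that $\eta_{j-1}=32\mu$. The zero $z_\mu$ of $F+M'$ is the value at $z$ of a resolvent of $T$. Hence $\|z_\mu-z\|\le D$. The induction hypothesis and Theorem 3.1 give, in turn,
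$$\|v_1\|\le32\mu D,\qquad\|z_2-z_\mu\|\le\frac D{64},\qquad\|v_3\|\le\frac{\mu D}2 .$$
By strong monotonicity, $\|z_3-z_\mu\|\le D/2$. Therefore
$$\|v\|\le\|v_3\|+\mu\|z_3-z\|\le2\mu D=\eta_jD .$$

Let $N_j$ be the number of iterations of $\mathcal R_j$. Step 2 takes at most $C/\tau$ iterations, so
$$N_j\le2N_{j-1}+C\big(1+(\ell/\eta_j)^{1/\alpha}+\|Q\|/\eta_j\big),\qquad N_0=2 .$$
Since $2\cdot16^{-1/\alpha}\le\frac12$, summing the geometric series gives
$$N_j\le C\big(2^j+(\ell/\eta_j)^{1/\alpha}+\|Q\|/\eta_j\big).$$
The term $2^j=(\eta_0/\eta_j)^{1/4}$ is at most $C(1+(\ell/\eta_j)^{1/\alpha}+\|Q\|/\eta_j)$. Either $j=0$ or $\eta_j>\eta/16$, so the iteration bound follows.

To obtain (14), take for $\eta$ a large multiple of $\ell N^{-\alpha}+\|Q\|/N$. If $N$ is below a constant, use $j=0$. □

The method does not need to know $D$. It can therefore be restarted.

**Corollary 4.1.** *In addition to Assumption 2.1, suppose that for a known $\mu>0$*
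$$\operatorname{dist}(z,T^{-1}(0))\le\|v\|/\mu\qquad\text{whenever }v\in T(z).$$
*This holds, in particular, if $T$ is $\mu$-strongly monotone. Then the distance to $T^{-1}(0)$ can be reduced by a factor $\varepsilon\in(0,\frac12)$ within*
$$C\Big(1+\Big(\frac\ell\mu\Big)^{1/\alpha}+\frac{\|Q\|}\mu\Big)\log\frac1\varepsilon$$
*iterations.*

**Proof.** Each application of Theorem 4.1 with $\eta=\mu/2$ halves the distance. □

## 5. A matching lower bound

We take $A=0$ in (3), so that resolvents carry no information. A deterministic method starts at the origin. It chooses each query, and its output, as an arbitrary function of the values of $F$ received so far.

**Theorem 5.1.** *Let $\mathcal H$ be infinite-dimensional, $0<\mu<\ell$, $D>0$ and $N\ge1$. Consider a deterministic method that evaluates $F$ at $N$ points and returns $x^N$. There is an affine, $\mu$-strongly monotone, $(\theta,\ell)$-sectorial operator $F$ whose zero $x^*$ has norm $D$ and satisfies*
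$$\|x^N-x^*\|\ge\rho^ND,\qquad\rho=\frac{(\ell/\mu)^{1/\alpha}-1}{(\ell/\mu)^{1/\alpha}+1}. \tag{15}$$
*In particular, the choice $\mu=\ell/(2N+1)^\alpha$ gives*
$$\|F(x^N)\|\ge\frac{\ell D}{e\,(2N+1)^{2-2\theta/\pi}} . \tag{16}$$

**Proof.** On the unit disc, define
$$t(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^\alpha,\qquad\psi(\zeta)=\frac{\mu-\ell\,t(\zeta)}{1-t(\zeta)} .$$
This is the Kármán–Trefftz map onto the exterior of a lens. Since $\alpha<2$, the only solution of $t=1$ in the closed disc is $\zeta=0$, and it is simple. Thus $\zeta\psi(\zeta)$ is holomorphic in the disc and extends continuously to its closure. We can write $\psi=\sum_{j\ge-1}\psi_j\zeta^j$ with real $\psi_j$. Also $\psi(\rho)=0$.

On the unit circle, $t=-se^{\pm i\theta}$ with $s\in[0,\infty]$. There
$$\psi=\mu+(\ell-\mu)\frac{se^{\pm i\theta}}{1+se^{\pm i\theta}} .$$
These values lie in the convex set $\Omega=\{|\arg\lambda|\le\theta,\ \mu\le\operatorname{Re}\lambda\le\ell\}$.

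For square-summable $(x_k)_{k\ge0}$, define
$$(Jx)_k=\sum_{j\ge-1}\psi_jx_{k+j},\qquad x_{-1}=0 .$$
This Toeplitz operator is a compression of multiplication by $\psi$, so its complex numerical range lies in $\Omega$. Hence $J$ satisfies (4) and is $\mu$-strongly monotone. If $x$ is supported on indices less than $k$, then $Jx$ is supported on indices at most $k$.

Put $x^*_k=D\sqrt{1-\rho^2}\,\rho^k$. Then $\|x^*\|=D$, and $(Jx^*)_k=\psi(\rho)x_k^*=0$ for $k\ge1$.

Given an orthonormal sequence $e_0,e_1,\dots$ in $\mathcal H$, let $J$ act in these coordinates, and as $\mu I$ on their orthogonal complement. Put $F(x)=J(x-x^*)$. We choose the sequence while the method runs.

On receiving the query $x^k$, $0\le k<N$, choose $e_k$ orthogonal to $x^0,\dots,x^k$ and to $e_0,\dots,e_{k-1}$. All later vectors $e_j$ will also be orthogonal to $x^k$. By the support property, $F(x^k)$ is then determined by $x^k$ and $e_0,\dots,e_k$. Finally, choose $e_N,e_{N+1},\dots$ orthogonal to all queries and to $x^N$. Then
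$$\|x^N-x^*\|^2\ge\sum_{k\ge N}(x_k^*)^2=\rho^{2N}D^2,$$
which is (15).

For the stated choice of $\mu$, we have $\rho=N/(N+1)$ and $\rho^N\ge1/e$. Now (16) follows from $\|F(x^N)\|\ge\mu\|x^N-x^*\|$. □

Together, (14) and (16) show that the optimal worst-case residual for (3) has order $\ell D/N^{2-2\theta/\pi}$. When $\ell/\mu\ge2$, we have $\log(1/\rho)\le C(\mu/\ell)^{1/\alpha}$. So (15) matches Corollary 4.1 for (3) as well.

## 6. Applications

A first application is to cyclic monotonicity. An operator $F$ is *$p$-cyclically monotone* if
$$\sum_{k=1}^p\langle F(x_k),x_k-x_{k-1}\rangle\ge0\qquad\text{whenever }x_0=x_p .$$
The case $p=2$ is monotonicity. Gradients of convex functions have this property for every $p$.

**Corollary 6.1.** *Fix $p\ge3$, and let $\mathcal H$ be infinite-dimensional. Consider the problems (3) with $A$ maximal monotone, with $F$ continuous, $p$-cyclically monotone and satisfying (2), and with a solution within distance $D$ of the starting point. The optimal worst-case residual of deterministic methods with $N\ge2$ evaluations of $F$ and $N$ resolvents of $A$ is*
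$$\Theta\big(\ell D\,N^{-(2-2/p)}\big),$$
*with constants depending only on $p$.*

**Proof.** We recall Asplund's characterization [2]. For a linear $J$ and a $p$-periodic sequence $x_k=\sum_\omega\hat x_\omega e^{i\omega k}$,
$$\sum_{k=1}^p\langle Jx_k,x_k-x_{k-1}\rangle=p\sum_\omega\operatorname{Re}\big[(1-e^{i\omega})\langle J\hat x_\omega,\hat x_\omega\rangle\big].$$
For $\omega=2\pi j/p$ with $0<j<p$, the extreme arguments of $1-e^{i\omega}$ are $\pm(\pi/2-\pi/p)$. So $J$ is $p$-cyclically monotone exactly when its numerical range lies in the sector of half-angle $\pi/p$.

Compression and mollification preserve (2) and $p$-cyclic monotonicity. For a $C^1$ map, both properties pass to the Jacobians by shrinking the points together. Hence $F$ is $(\pi/p,\ell)$-sectorial, and Theorem 4.1 applies. Conversely, the operator of Theorem 5.1 with $\theta=\pi/p$ is $p$-cyclically monotone and satisfies (2). □

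Thus the three-point inequality alone improves the exponent from $1$ to $4/3$. The four-point inequality gives $3/2$, and Nesterov's exponent is the limit as $p\to\infty$.

A second application is to operators
$$F(x)=G^*\Phi(Gx),$$
where $G\ne0$ is bounded and linear, and $\Phi$ is $\gamma$-strongly monotone and $\Gamma$-Lipschitz on the whole space, with $0<\gamma<\Gamma$. The Jacobians of the mollified compressions of $\Phi$ have numerical ranges in $\{\operatorname{Re}\lambda\ge\gamma,\ |\lambda|\le\Gamma\}$. The sector condition is preserved under $J\mapsto G^*JG$. So $F$ is sectorial with
$$\theta=\arccos(\gamma/\Gamma),\qquad\ell=\Gamma\|G\|^2 .$$
The angle does not depend on $G$, which may be singular.

Asymmetric traffic equilibrium [9] has this form in path variables, with $G$ the link–path incidence matrix and $\Phi$ the link cost. The operator $A$ describes the demands, and $B$ and $Q$ can describe side constraints. The bound (14) then holds for link costs as above, using only values of $F$. Theorem 5.1 does not restrict methods that call $G$ and $\Phi$ separately.

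## 7. Implementation details

### 7.1. How to compute the weights

Put $s_{-1}=0$, $s_0=1$ and $s_j=s_{j-1}(j-1+\beta)/j$ for $j\ge1$. Then $h_j=3s_{j-1}-2s_{j-2}$. Formula (8) combines $k$ stored vectors at iteration $k$. Our bounds count operator evaluations, resolvents and products with $Q$ and $Q^*$. They do not count this arithmetic.

### 7.2. How to compute the regularized resolvents

At any depth of the recursion, the added terms combine into a single term $\gamma(\cdot-\tilde z)$. We have
$$\big(I+\lambda(A+\gamma(\cdot-\tilde x))\big)^{-1}(w)=\Big(I+\frac{\lambda}{1+\lambda\gamma}A\Big)^{-1}\Big(\frac{w+\lambda\gamma\tilde x}{1+\lambda\gamma}\Big),$$
and likewise for $B^{-1}$. So each iteration needs one resolvent of each original set-valued operator.

## 8. Conclusions

We have determined how the complexity of a monotone inclusion depends on the size of the skew part of its single-valued operator, relative to the symmetric part. For sectorial operators of half-angle $\theta\in(0,\pi/2)$, the optimal deterministic exponent in infinite dimension is $2-2\theta/\pi$. A full splitting method attains it for (1), with an additive term $\|Q\|/N$ for the linear coupling. No potential function is needed.

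The constants depend on $\theta$ and have not been optimized, and we have not tested the methods numerically. It remains open whether $\theta$ and $\ell$ can be found by backtracking, and whether bounded memory suffices. It is also open whether the linear and nonlinear complexities agree when the sector is replaced by an arbitrary convex region.

## Appendix A

**Lemma A1.** *If $F$ is $(\theta,\ell)$-sectorial, then, with $L=(1+\tan\theta)^2\ell$,*
$$\|F(x)-F(y)\|^2\le L\langle F(x)-F(y),x-y\rangle\qquad\text{for all }x,y .$$

**Proof.** Let $J$ satisfy (4). Replace $(v,w)$ by $(tv,w/t)$ in the second inequality and minimize over $t>0$. Together with the Cauchy–Schwarz inequality for the symmetric part, this gives
$$|\langle Jv,w\rangle|\le(1+\tan\theta)\langle Jv,v\rangle^{1/2}\langle Jw,w\rangle^{1/2}.$$
Hence $\|Jv\|^2\le L\langle Jv,v\rangle$. Condition (4) is preserved by averaging Jacobians along a segment, so the claim holds for $C^1$ maps. In general, apply Definition 2.1 to a subspace containing $x$, $y$ and $F(x)-F(y)$. □

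Let $\mathcal W$ be the Banach algebra of power series with real, absolutely summable coefficients. Call $U\in\mathcal W$ *admissible* if it is $(1-\zeta)^b$ times an invertible element of $\mathcal W$. An admissible series satisfies bounds of the form (12). Since $b<\frac12$, the Taylor coefficients of $1/U$ are square-summable.

**Lemma A2.** *Let $\Phi:\mathcal Z\to\mathcal Z$ be Lipschitz with $\Phi(0)=0$. Let $K\in\mathcal W$, let $U$ be admissible, and let $\gamma\ge0$. If*
$$\langle\Phi x,K(Z)U(Z^*)x\rangle_r\ge\gamma\|(I-Z)\Phi x\|_r^2\qquad\text{for all }x\in\mathcal S_r$$
*holds for $r=1$, then it holds for every $r\in(0,1)$.*

**Proof.** Let $x\in\mathcal S_r$ with $r<1$, and put $g=\Phi x$ and $w=U(Z^*)x$. Then $x=(1/U)(Z^*)w$.

Fix $j\in\mathbb Z$. Let $w'$ agree with $w$ for $k\ge j$ and vanish for $k<j$. Since $\|w_k\|=O(r^{k/2})$, the sequence $w'$ is summable. By Young's inequality, $x'=(1/U)(Z^*)w'$, defined by (9), belongs to $\mathcal S_1$. Moreover, $U(Z^*)x'=w'$, and $x'_k=x_k$ for $k\ge j$.

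Apply the hypothesis to $x'$, and move $K(Z)$ to the other side of the inner product. Since $K(Z^*)$ uses only the future, we obtain
$$\sum_{k\ge j}\langle(K(Z^*)g)_k,w_k\rangle\ge\gamma\sum_{k\ge j}\|g_k-g_{k+1}\|^2 .$$
Multiply by $(1-r)r^{-j}$ and sum over $j\in\mathbb Z$. The double sums converge absolutely, and $\sum_{j\le k}(1-r)r^{-j}=r^{-k}$. Therefore
$$\langle K(Z^*)g,w\rangle_r\ge\gamma\|(I-Z^*)g\|_r^2=\gamma\|(I-Z)g\|_r^2 .\qquad\square$$

**Lemma A3.** *Write $\xi=1-\zeta$. There are $\sigma>0$, $d\in\mathbb R$ and $V,V_+,V_-\in\mathcal W$, depending only on $\theta$, with the following properties.*

*(i) $V$ and $V_-$ are admissible.*

*(ii) For $|\zeta|=1$,*
$$|V(\zeta)|^2=|\xi|^{2b}+\sigma\sin\theta\,|\xi|^{1+2b},\qquad V_+(\zeta)V_-(\bar\zeta)=m(\zeta)+\sigma|\xi|^2 .$$

*(iii) For $|\zeta|<1$,*
$$\Big|e^{d(1-|\zeta|^2)}V_+(\zeta)V_-(\bar\zeta)h(\zeta)-|V(\zeta)|^2\Big|\le C|\xi|^2|V(\zeta)| .$$

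**Proof.** Since $\arg\Lambda(\pi)=\theta/2$, we have
$$\varphi'(\pi)=\frac{2}{|\Lambda(\pi)|}\int_0^{1/2}t\,\chi(t)\cos(\pi t-\theta/2)\,dt>0 .$$
Set
$$\sigma=\frac{1-b+\varphi'(\pi)}{\cos\theta}>0 .$$
For $\zeta=e^{-i\omega}$ with $0\le\omega\le2\pi$, put $\nu=\pi-\omega$. Then $\xi=2\sin(\omega/2)e^{i\nu/2}$.

The even function $\log(1+\sigma\sin\theta\,|\xi|)$ has real Fourier coefficients $l_j=O(j^{-2})$. Define
$$V(\zeta)=\xi^b\exp\Big(\frac{l_0}2+\sum_{j\ge1}l_j\zeta^j\Big).$$
This series is admissible and satisfies the first identity in (ii).

Next, define on $[0,2\pi]$
$$\begin{aligned}\delta(\omega)={}&i\big(b\nu-\varphi(\nu)\big)+\log\big(1+\sigma|\xi|e^{i(\varphi(\nu)-\nu/2)}\big)\\&+\log(1+\xi)-\log(1+\sigma\sin\theta\,|\xi|).\end{aligned}$$
Since $|\varphi(\nu)-\nu/2|\le\pi/2$, each logarithm is taken at a point with real part at least one. So $\delta$ is smooth on $[0,2\pi]$. The definition of $m$ and the relation $1-\beta=2b$ give
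$$\big(m(\zeta)+\sigma|\xi|^2\big)\,(1+\xi)\,\xi^{-\beta}=|V(\zeta)|^2e^{\delta(\omega)} . \tag{17}$$

We have $\delta(0)=0$, because $\varphi(\pi)=b\pi$. By the choice of $\sigma$,
$$\delta'(0)=i\big(\varphi'(\pi)-b\big)+\sigma(\sin\theta-i\cos\theta)+i-\sigma\sin\theta=0 .$$
Also $\delta(2\pi-\omega)=\overline{\delta(\omega)}$, so $\delta$ and $\delta'$ vanish at both endpoints. Three integrations by parts show that $\delta=\sum_{j\in\mathbb Z}\delta_j\zeta^j$ with real $\delta_j=O(|j|^{-3})$. Moreover,
$$\sum_j\delta_j=0,\qquad\sum_jj\delta_j=0 .$$
Put
$$\delta_+(\zeta)=\sum_{j\ge0}\delta_j\zeta^j,\qquad\delta_-(\zeta)=\sum_{j\ge1}\delta_{-j}\zeta^j,\qquad d=\sum_{j\ge1}j\delta_j=\sum_{j\ge1}j\delta_{-j},$$
and
$$V_+=\frac{Ve^{\delta_+}\xi^\beta}{1+\xi},\qquad V_-=Ve^{\delta_-}.$$
Both series belong to $\mathcal W$, and (i) holds. Identity (17) gives the second identity in (ii).

For $|\zeta|\le1$ and $j\ge1$,
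$$|\zeta^j-1+j\xi|\le\min\{2j|\xi|,\ j^2|\xi|^2\}\le2(j|\xi|)^{2-b}.$$
Now $\sum_j|\delta_j||j|^{2-b}<\infty$ and $\xi+\bar\xi=1-|\zeta|^2+|\xi|^2$. Therefore
$$\delta_+(\zeta)+\delta_-(\bar\zeta)=-d(\xi+\bar\xi)+O(|\xi|^{2-b})=-d(1-|\zeta|^2)+O(|\xi|^{2-b}).$$
Finally, $h(\zeta)\xi^\beta=1+\xi-2\xi^2$ and $|1+\xi|\ge1$. It follows that
$$e^{d(1-|\zeta|^2)}V_+(\zeta)V_-(\bar\zeta)h(\zeta)=|V(\zeta)|^2\big(1+O(|\xi|^{2-b})\big).$$
Since $|V|\le C|\xi|^b$, this proves (iii). □
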